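# A Harper Theorem for Intersections of $q$-ary Hamming Balls of Radius up to $\lceil n/q\rceil$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of words that $s$ Hamming balls of radius $t$ can share governs the list size in Levenshtein's sequence reconstruction problem. For distinct but otherwise unrestricted centers in $\mathbb Z_q^n$, we determine the maximum of this number for every $q$, every $s$ and every $t\le\lceil n/q\rceil$. It is attained by the first $s$ words of one fixed order and has an explicit formula. This is a $q$-ary counterpart of Harper's theorem, and it extends to varying radii in the same range. The range is nearly best possible: for $q\ge3$ and $t<n$, the order fails for some $s$ once $(t-1)/(n-1)\ge 1/q+(q-1)^{-q}$. We also show that a general formula under a minimum distance constraint would settle open problems of design theory. For $q\ge4$ and large $n$, one such maximum determines the largest number of mutually orthogonal Latin squares of order $q-1$.

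## I. Introduction

In Levenshtein's sequence reconstruction problem [2], a word is sent through several channels, each causing at most $t$ substitutions, and the decoder lists the words compatible with all the distinct outputs. The outputs lie in the intersection of the balls centered at the listed words, and conversely. The trade-off between the number of channels and the length of the list is therefore a question about the largest intersection of Hamming balls. Non-binary alphabets are of particular interest, since DNA storage uses four symbols.

We first fix the notation. Throughout, $n,q\ge2$ and $[a,b]=\{a,a+1,\dots,b\}$. For $\mathbf x\in\mathbb Z_q^n$, let $\operatorname{supp}(\mathbf x)=\{i\mid x_i\ne0\}$ and $w(\mathbf x)=|\operatorname{supp}(\mathbf x)|$. The Hamming distance is $d(\mathbf x,\mathbf y)$. The ball of radius $t$ centered at $\mathbf x$ is $B_t(\mathbf x)$, and its size is
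$$V_q(n,t)=\sum_{0\le i\le t}\binom ni(q-1)^i .$$
A binomial coefficient $\binom ni$ is zero unless $0\le i\le n$. For $S=\{\mathbf c^1,\dots,\mathbf c^s\}$ and $T=(t_1,\dots,t_s)$, put $I_T(S)=\bigcap_mB_{t_m}(\mathbf c^m)$. We write $I_t(S)$ when all the radii equal $t$. Following [1], let
$$N_t^q(s,d)=\max\{|I_t(S)| \mid S\subseteq\mathbb Z_q^n,\ |S|=s,\ d_{\min}(S)\ge d\}.$$

Junnila, Laihonen, Lehtilä and Padavu Devaraj [1] express $|I_T(S)|$ in terms of the column patterns of $S$. They also determine $N_t^q(3,d)$ for $q\ge3$, $q\ne6$, fixed $t$ and $d\ge2$, and large $n$. They ask whether the optimal centers have a universal description for more than three balls, and whether this leads to a general formula. Even for $d=1$, the best shape depends on the parameters.

**Example 1.** Let $q=4$ and $t=3$. Let $S$ consist of the 16 words supported in $\{1,2\}$. Let $S'$ consist of $\mathbf 0$ and the 15 words of weight one supported in $[1,5]$. Then $|I_3(S)|=16V_4(n-2,1)$ and $I_3(S')=B_2(\mathbf 0)$. The two sizes are $304$ and $277$ for $n=8$, both $352$ for $n=9$, and $400$ and $436$ for $n=10$.

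We show that for $d=1$ and $t\le\lceil n/q\rceil$ the question of [1] has a complete positive answer. A single order of $\mathbb Z_q^n$ gives optimal centers for every $s$ from $1$ to $q^n$, with no further assumption on $n$ (Theorem 8). In Example 1, it follows that $S'$ is optimal among all 16-word sets for every $n\ge9$. For larger odd $d$ we identify an obstruction: at large lengths, the values $N_t^q(s,d)$ decide which finite projective planes exist (Corollary 14).

### A. Related Work

The following is known about the maximum intersection.

- Levenshtein [2] determined it for two balls and all $q$.
- Yaakobi and Bruck [3] treated three binary balls. The exponential rate for three binary balls of linear radius is studied in [6].
- Junnila, Laihonen and Lehtilä [4] treated a constant number of binary balls with $d$ odd, $t$ fixed and $n$ large. List sizes over larger alphabets are considered in [5].
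- For $q=2$ and $d=1$, Harper's vertex-isoperimetric theorem [7] gives the answer for all $s$ and $t$. Indeed, the complement of $I_t(S)$ is then the union of the balls of radius $n-t-1$ around the antipodes of the centers.

Harper's theorem is the closest predecessor of our main result. When $q\ge3$, a word has no unique antipode, and minimizing a union of balls (see [8]) becomes a different problem from ours. The diametric theorem of Ahlswede and Khachatrian [9] gives the largest $S$ with $S\subseteq I_t(S)$, that is, the point of the trade-off at which the two sets coincide. Work on cross-intersecting sequences, such as [10], bounds the product of the two sizes. For $t=n-1$, Brakensiek [11] determined the trade-off between the two densities in the limit $n\to\infty$. To our knowledge, the exact trade-off for all $s$ was not previously known for $q\ge3$ in the range considered here.

Our proof uses standard compressions (see [12]) and the Kruskal–Katona theorem [13], [14]. Splitting a family into two sections and comparing shadows goes back to Katona's proof of Harper's theorem [15]. The main new step is the weighted exchange in Lemma 6.

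### B. Structure of the Paper

Section II concerns distinct centers. In Subsection II-A we introduce the order and pass from words to weighted families of sets, and in Subsection II-B we solve the weighted problem. Subsection II-C contains the formula for $N_t^q(s,1)$ and its consequences. Subsection II-D shows that the range of radii can hardly be enlarged. Section III deals with larger minimum distances, and Section IV concludes.

## II. The Largest Intersection of Balls with Distinct Centers

### A. The Simplicial Order and the Reduction to Supports

Let $U$ be a finite set of integers. We write $\binom Ua$ and $\binom U{\le a}$ for the families of its subsets of size $a$ and of size at most $a$. Among sets of equal size, $F$ precedes $G$ *lexicographically* if $\min(F\triangle G)\in F$. The *simplicial order* lists the subsets of $U$ by increasing size, and sets of equal size lexicographically.

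We order $\mathbb Z_q^n$ by the simplicial order of the supports, breaking ties in any fixed way. The set of the first $s$ words is denoted by $L_s$. Unless we say otherwise, an *initial segment* refers to these simplicial orders.

We begin by computing the intersection for the centers $L_s$.

**Lemma 2.** *Let $1\le t<n$, and let $F=\{f_1<\dots<f_a\}$ be the support of the $s$th word. Then $I_t(L_s)$ is an initial segment, and*
$$|I_t(L_s)|=V_q(n,t-a)+(q-1)^{t-a+1}\sum_{i=1}^a\binom{n-f_i}{t-a+i-f_i}.\tag{1}$$
*Moreover, $I_t(L_s)$ is either empty or a proper subset of $B_{t+1-a}(\mathbf 0)$.*

*Proof.* The case $a=0$ is clear, so let $a\ge1$ and $b=t+1-a$. Every word of weight less than $b$ lies in $I_t(L_s)$. If $w(\mathbf y)>b$, then $L_s$ contains a word of weight $\min\{a-1,n-w(\mathbf y)\}$ whose support avoids that of $\mathbf y$. Its distance from $\mathbf y$ exceeds $t$. This settles the case $b<0$, so assume that $b\ge0$.

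A word of weight $b$ with support $G$ lies in $I_t(L_s)$ if and only if $G$ meets $F$ and every $a$-set preceding $F$. In particular, some words of weight $b$ are excluded, as $a+b\le n$. Let $F_G$ consist of the $a$ smallest elements outside $G$. This is the first $a$-set disjoint from $G$, so the condition says that $F_G$ comes after $F$. When $G$ moves earlier, $F_G$ does not move earlier. Hence $I_t(L_s)$ is an initial segment.

Finally, $F_G$ comes after $F$ if and only if $[1,f_i]\setminus G=\{f_1,\dots,f_{i-1}\}$ for some, necessarily unique, $i\in[1,a]$. For a given $i$, the remaining $b-(f_i-i+1)=t-a+i-f_i$ elements of $G$ are chosen freely from $[f_i+1,n]$. Each $G$ supports $(q-1)^b$ words, and (1) follows. ∎

From now on, put $k=q-1$. The *mass* of a family of sets is
$$\nu(\mathcal A)=\sum_{F\in\mathcal A}k^{|F|}.$$
It equals the number of words whose support belongs to $\mathcal A$. A pair of families $(\mathcal A,\mathcal B)$ is *$t$-bounded* if $|F\cup G|\le t$ for all $F\in\mathcal A$ and $G\in\mathcal B$. The next lemma, a standard compression, replaces words by their supports.

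**Lemma 3.** *For every $S\subseteq\mathbb Z_q^n$, there is a $t$-bounded pair $(\mathcal A,\mathcal B)$ on $[1,n]$ with $\nu(\mathcal A)\ge|S|$ and $\nu(\mathcal B)\ge|I_t(S)|$.*

*Proof.* Consider the pairs $A,B\subseteq\mathbb Z_q^n$ with $|A|=|S|$, $|B|=|I_t(S)|$ and $d(\mathbf x,\mathbf y)\le t$ for all $\mathbf x\in A$ and $\mathbf y\in B$. Choose one for which the total Hamming weight is least.

Fix a coordinate $i$ and a symbol $v\ne0$. If $x_i=v$, let $\mathbf x'$ be obtained from $\mathbf x$ by changing $x_i$ to $0$. In both $A$ and $B$, replace every such $\mathbf x$ by $\mathbf x'$, unless $\mathbf x'$ already belongs to the same set.

This preserves the sizes and the distance condition. To see the latter, it suffices to consider a replaced $\mathbf x\in A$ and an unchanged $\mathbf y\in B$. If $y_i\ne v$, then $d(\mathbf x',\mathbf y)\le d(\mathbf x,\mathbf y)$. If $y_i=v$, then $\mathbf y'\in B$ and $d(\mathbf x',\mathbf y)=d(\mathbf x,\mathbf y')\le t$.

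By minimality, no word is replaced. Thus $A$ is closed under changing symbols to zero. Given $\mathbf x\in A$ and $\mathbf y\in B$, change $\mathbf x$ to zero on $\operatorname{supp}(\mathbf y)$. The resulting word of $A$ is at distance $|\operatorname{supp}(\mathbf x)\cup\operatorname{supp}(\mathbf y)|$ from $\mathbf y$. Hence the families of supports of $A$ and $B$ form the required pair. ∎

### B. Weighted Families with Bounded Unions

The *$j$-shadow* of a family consists of the $j$-sets contained in at least one of its members. Two families are *cross-intersecting* if every member of one meets every member of the other. We use the Kruskal–Katona theorem [13], [14] in two forms.

- **(KK1)** Let $1\le j\le h$. Among all families of $p$ sets of size $h$, on any ground set, the $j$-shadow is smallest for the first $p$ sets of positive integers in colexicographic order. In this order, $F$ precedes $G$ if $\max(F\triangle G)\in G$.
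- **(KK2)** If $X\subseteq\binom Ua$ and $Y\subseteq\binom Ub$ are cross-intersecting, then so are the lexicographically first $|X|$ sets of size $a$ and the lexicographically first $|Y|$ sets of size $b$.

The second form, known as Hilton's lemma, follows by applying the first to the complements of the members of $Y$, with the order of $U$ reversed.

A pair $(\mathcal A',\mathcal B')$ *dominates* $(\mathcal A,\mathcal B)$ if $\nu(\mathcal A')\ge\nu(\mathcal A)$ and $\nu(\mathcal B')\ge\nu(\mathcal B)$. Domination by initial segments is easy when only the top layers of the two families interact.

**Lemma 4.** *Let $a,b\ge0$ and $a+b=t+1$. Every $t$-bounded pair with $\mathcal A\subseteq\binom U{\le a}$ and $\mathcal B\subseteq\binom U{\le b}$ is dominated by a $t$-bounded pair of initial segments.*

*Proof.* The $a$-sets of $\mathcal A$ and the $b$-sets of $\mathcal B$ are cross-intersecting. Replace them as in (KK2). Then add all sets of size less than $a$ to $\mathcal A$, and all sets of size less than $b$ to $\mathcal B$. ∎

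For a nonempty initial segment $\mathcal L$ on $U$, let $\Gamma(\mathcal L)$ consist of $\emptyset$ and all sets obtained by adding one new element to a member of $\mathcal L$. A nonempty set $F$ belongs to $\Gamma(\mathcal L)$ if and only if $F\setminus\{\max F\}\in\mathcal L$. Therefore $\Gamma(\mathcal L)$ is again an initial segment. The following lemma will keep the two sections of a family close to each other.

**Lemma 5.** *Let $\mathcal D$ and $\mathcal E$ be families on $U$ such that $F\setminus\{x\}\in\mathcal D$ whenever $x\in F\in\mathcal E$. If $\mathcal L$ is a nonempty initial segment with $\nu(\mathcal L)\ge\nu(\mathcal D)$, then $\nu(\Gamma(\mathcal L))\ge\nu(\mathcal E)$.*

*Proof.* Let $m=|U|$, and let $\delta_i$ and $\lambda_i$ be the masses of the $i$-sets in $\mathcal D$ and in $\mathcal L$. Put $c_i=k(m-i)/(i+1)$. Counting inclusions between consecutive layers gives
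$$\nu(\mathcal E)\le1+\sum_{i=0}^mc_i\delta_i\qquad\text{and}\qquad\nu(\Gamma(\mathcal L))\ge1+\sum_{i=0}^mc_i\lambda_i .$$
For each $j$, we have
$$\sum_{i\le j}\delta_i\le\min\{\nu(\mathcal L),V_q(m,j)\}=\sum_{i\le j}\lambda_i .$$
Since the $c_i$ are nonnegative and decreasing, summation by parts completes the proof. ∎

We now come to the main step. For a family $X$ on $U$, let $D_b(X)$ consist of the $b$-subsets of $U$ that are disjoint from some member of $X$. If $u$ lies in no member of $X$, we write $u+X=\{F\cup\{u\}\mid F\in X\}$.

**Lemma 6.** *Let $|U|=m$, and let $a,b\ge1$ satisfy*
$$k\max\{a,b\}\le m+1-a-b.\tag{2}$$
*Let $X\subseteq\binom Ua$ and $Y\subseteq\binom Ub$ be nonempty, cross-intersecting and lexicographically initial. Then, possibly after interchanging $(X,a)$ and $(Y,b)$, there is $X'\subseteq\binom Ua$ such that*
$$k|X'|\ge k|X|-|D_a(Y)|\qquad\text{and}\qquad|D_b(X')|\le|D_b(X)|-k|Y|.\tag{3}$$

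*Proof.* By (2), we have $m\ge a+b$, $m-a\ge ka$ and $m-b\ge kb$. If both $k|X|\le|D_a(Y)|$ and $k|Y|\le|D_b(X)|$, then $X'=\emptyset$ satisfies (3). By symmetry, we may therefore assume that
$$k|X|>|D_a(Y)|.\tag{4}$$
Let $u=\min U$ and $U'=U\setminus\{u\}$.

We first show that every member of $Y$ contains $u$. Otherwise $Y$, being lexicographically initial, contains all $b$-sets through $u$. Then $D_a(Y)\supseteq\binom{U'}a$, and every member of $X$ contains $u$. This gives
$$k|X|\le k\binom{m-1}{a-1}\le\binom{m-1}a\le|D_a(Y)|,$$
contrary to (4). Hence $Y=u+Y_0$ for some $Y_0\subseteq\binom{U'}{b-1}$.

Define
$$P=\Big\{G\in\tbinom{U'}b\ \Big|\ G\text{ contains a member of }Y_0\Big\},$$
$$Q=\Big\{E\in\tbinom{U'}{a-1}\ \Big|\ E\text{ is disjoint from a member of }Y_0\Big\}.$$
Each member of $Y_0$ lies in $m-b$ members of $P$, and each member of $P$ contains at most $b$ members of $Y_0$. Similarly, each member of $Q$ lies in at least $m+1-a-b$ members of $D_a(Y)$, and each of these contains at most $a$ members of $Q$. By (2), it follows that
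$$|P|\ge k|Y|\qquad\text{and}\qquad k|Q|\le|D_a(Y)|.\tag{5}$$
It is thus enough to find $X'$ with
$$|X'|\ge|X|-|Q|\qquad\text{and}\qquad|D_b(X')|\le|D_b(X)|-|P|.\tag{6}$$
As $X$ is lexicographically initial, one of the following two cases holds.

**Case 1:** $X$ contains all $a$-sets through $u$. Then $P\subseteq\binom{U'}b\subseteq D_b(X)$. Put $X'=X\setminus(u+Q)$.

Suppose that $F\in X$ is disjoint from some $G\in P$, and choose $G_0\in Y_0$ with $G_0\subseteq G$. Since $F$ meets $G_0\cup\{u\}\in Y$, it contains $u$. Hence $F\in u+Q$, and $F\notin X'$. Therefore $D_b(X')\subseteq D_b(X)\setminus P$, which gives (6).

**Case 2:** $X=u+X_0$ for some $X_0\subseteq\binom{U'}{a-1}$. The family $Q$ is nonempty, and (4) and (5) give $|X_0|>|Q|$. Thus $|X_0|\ge2$, which forces $a\ge2$. Put $h=m-1-b$, so that $1\le a-1\le h$.

Here $D_b(X)\subseteq\binom{U'}b$, and we let $Z=\binom{U'}b\setminus D_b(X)$. The complements in $U'$ of the members of $Z$ are $h$-sets whose $(a-1)$-shadow avoids $X_0$. The complements in $U'$ of the members of $P$ are $h$-sets whose $(a-1)$-shadow lies in $Q$.

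Place these two families on disjoint copies of $U'$, and apply (KK1) to their union. It follows that the family $\mathcal C$ of the first $|Z|+|P|$ sets of size $h$ in colexicographic order has an $(a-1)$-shadow of size at most
$$\binom{m-1}{a-1}-|X|+|Q|<\binom{m-1}{a-1}.$$
In particular, $\mathcal C$ does not contain all $h$-subsets of $[1,m-1]$. These come first in the colexicographic order, so $\mathcal C\subseteq\binom{[1,m-1]}h$. We identify $[1,m-1]$ with $U'$.

Let $X_0'$ consist of the $(a-1)$-subsets of $U'$ outside the shadow of $\mathcal C$, and put $X'=u+X_0'$. Then $|X'|\ge|X|-|Q|$. Moreover, the complement in $U'$ of any member of $\mathcal C$ meets every member of $X_0'$. Consequently,
$$|D_b(X')|\le\binom{m-1}b-|Z|-|P|=|D_b(X)|-|P|,$$
and (6) holds again. ∎

We can now solve the weighted problem. The parameter $R$ below truncates the masses. The choice $R=n$, which means no truncation, is allowed whenever $t\le\lceil n/q\rceil$.

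**Theorem 7.** *Let $0\le t<n$ and $R\ge1$ be integers such that*
$$k\min\{R,t-1\}\le n-t.\tag{7}$$
*For every $t$-bounded pair $(\mathcal A,\mathcal B)$ on $[1,n]$, there is a $t$-bounded pair of initial segments $(\mathcal L,\mathcal M)$ with*
$$\nu(\mathcal L)\ge\min\{\nu(\mathcal A),V_q(n,R)\}\qquad\text{and}\qquad\nu(\mathcal M)\ge\min\{\nu(\mathcal B),V_q(n,R)\}.\tag{8}$$

*Proof.* We use induction on $t$, allowing any $n\ge1$.

**Step 1: Normalization.** Adding subsets of members keeps a pair $t$-bounded. So does the following shift for $j\in[2,n]$. In both families, replace each member $F$ with $j\in F$ and $1\notin F$ by $F'=(F\setminus\{j\})\cup\{1\}$, unless $F'$ is already in the same family. Indeed, suppose that $F\in\mathcal A$ is replaced, $G\in\mathcal B$ is not, and $|F'\cup G|>|F\cup G|$. Then $j\in G$ and $1\notin G$, so $G'\in\mathcal B$ and $F'\cup G=F\cup G'$. If both or neither of the two sets is replaced, the size of their union does not change.

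The first operation increases the number of members. The second preserves this number and increases the number of members containing $1$. Neither decreases a mass. We may therefore assume that both families are closed under taking subsets and are unchanged by all the shifts.

If $\mathcal A=\emptyset$, take $\mathcal L=\emptyset$ and let $\mathcal M$ consist of all sets. If $\mathcal A=\{\emptyset\}$, take $\mathcal L=\{\emptyset\}$ and $\mathcal M=\binom{[1,n]}{\le t}$. The same applies with the roles of the families reversed, and these cases cover $t=0$. In all other cases, both families contain $\{1\}$.

**Step 2: Replacing the sections.** Let $U=[2,n]$ and $m=n-1$, and write
$$\mathcal A=\mathcal A_0\cup(1+\mathcal A_1),\qquad\mathcal B=\mathcal B_0\cup(1+\mathcal B_1),$$
where the four sections are families on $U$. By Step 1, we have $\emptyset\ne\mathcal A_1\subseteq\mathcal A_0$, and $F\setminus\{x\}\in\mathcal A_1$ whenever $x\in F\in\mathcal A_0$. The same holds for $\mathcal B$.

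For $i\in\{0,1\}$, let $\mathcal L_i$ be the shortest initial segment on $U$ with mass at least $\min\{\nu(\mathcal A_i),V_q(m,R)\}$. Define $\mathcal M_i$ from $\mathcal B_i$ in the same way. Then $\emptyset\ne\mathcal L_1\subseteq\mathcal L_0\subseteq\binom U{\le R}$, and likewise for the $\mathcal M_i$.

The pairs $(\mathcal A_1,\mathcal B_0)$ and $(\mathcal A_0,\mathcal B_1)$ are $(t-1)$-bounded. Condition (7) remains valid for $(m,t-1)$, as $n-t$ is unchanged. By the induction hypothesis and the minimality of the segments,
$$(\mathcal L_1,\mathcal M_0)\text{ and }(\mathcal L_0,\mathcal M_1)\text{ are }(t-1)\text{-bounded.}\tag{9}$$
Furthermore,
$$\mathcal L_0\subseteq\Gamma(\mathcal L_1)\qquad\text{and}\qquad\mathcal M_0\subseteq\Gamma(\mathcal M_1).\tag{10}$$
Indeed, if $\nu(\mathcal A_1)\ge V_q(m,R)$, then $\mathcal L_0=\mathcal L_1\subseteq\Gamma(\mathcal L_1)$. Otherwise $\nu(\mathcal L_1)\ge\nu(\mathcal A_1)$, and Lemma 5 gives $\nu(\Gamma(\mathcal L_1))\ge\nu(\mathcal A_0)$. The inclusion then follows from the minimality of $\mathcal L_0$.

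Put $\mathcal A^*=\mathcal L_0\cup(1+\mathcal L_1)$ and $\mathcal B^*=\mathcal M_0\cup(1+\mathcal M_1)$. This pair is $t$-bounded: unions containing $1$ are controlled by (9), and the others by (9) and (10) together.

We claim that $\nu(\mathcal A^*)\ge\min\{\nu(\mathcal A),V_q(n,R)\}$. If $\nu(\mathcal A_0)\le V_q(m,R)$, then neither section was truncated, and $\nu(\mathcal A^*)\ge\nu(\mathcal A)$. Suppose that $\nu(\mathcal A_0)>V_q(m,R)$, so that $R<m$ and $\mathcal L_0=\binom U{\le R}$. By (10), the segment $\mathcal L_1$ contains $F\setminus\{\max F\}$ for every $R$-set $F$, but we need slightly more. If $\mathcal L_1\subseteq\binom U{\le R-1}$, then $\nu(\mathcal L_1)<V_q(m,R)$, and so $\nu(\mathcal L_1)\ge\nu(\mathcal A_1)$. Lemma 5 would then give $\nu(\mathcal A_0)\le V_q(m,R)$, a contradiction. Hence $\mathcal L_1\supseteq\binom U{\le R-1}$ and $\mathcal A^*\supseteq\binom{[1,n]}{\le R}$, which proves the claim.

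The same claim holds for $\mathcal B^*$. It remains to dominate $(\mathcal A^*,\mathcal B^*)$ by a $t$-bounded pair of initial segments.

**Step 3: Removing a layer.** Let $a$ and $b$ be the largest sizes of the members of $\mathcal L_1$ and $\mathcal M_1$. By (9), both are at most $\min\{R,t-1\}$. By (10), the members of $\mathcal A^*$ and $\mathcal B^*$ have size at most $a+1$ and $b+1$. If $a+b\le t-1$, Lemma 4 finishes the proof.

Assume that $a+b\ge t$, so that $a,b\ge1$. Since $\mathcal L_1\supseteq\binom U{\le a-1}$ and $m\ge t$, (9) shows that every member of $\mathcal M_0$ has size at most $t-a$. Thus $a+b=t$ and $\mathcal M_0\subseteq\binom U{\le b}$. Similarly, $\mathcal L_0\subseteq\binom U{\le a}$.

Let $X$ consist of the $a$-sets of $\mathcal L_1$, and $Y$ of the $b$-sets of $\mathcal M_1$. These families are nonempty and lexicographically initial. By (9), they are cross-intersecting, $\mathcal L_0$ avoids $D_a(Y)$, and $\mathcal M_0$ avoids $D_b(X)$. Using $V_q(n,a)=V_q(m,a)+kV_q(m,a-1)$, we obtain
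$$\begin{aligned}\nu(\mathcal A^*)&\le V_q(n,a)+k^a\big(k|X|-|D_a(Y)|\big),\\ \nu(\mathcal B^*)&\le V_q(n,b)+k^b\big(k|Y|-|D_b(X)|\big).\end{aligned}\tag{11}$$

Condition (2) follows from (7), because $m+1-a-b=n-t$. By Lemma 6 and symmetry, we may assume that some $X'\subseteq\binom Ua$ satisfies (3). Consider the pair
$$\binom{[1,n]}{\le a}\cup(1+X'),\qquad\binom{[1,n]}{\le b}\setminus D_b(X'),$$
where $D_b(X')$ is taken within $U$. A union of size $t+1$ could arise only from a member of $1+X'$ and a $b$-set disjoint from it, and all such $b$-sets have been removed. Thus the pair is $t$-bounded. Its masses are
$$V_q(n,a)+k^{a+1}|X'|\qquad\text{and}\qquad V_q(n,b)-k^b|D_b(X')|.$$
By (3) and (11), it dominates $(\mathcal A^*,\mathcal B^*)$. Its members have size at most $a+1$ and $b$, respectively, so Lemma 4 completes the proof. ∎

### C. The General Formula

The following theorem is the main result of the paper.

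**Theorem 8.** *Let $q\ge2$, $1\le t<n$ and $1\le s\le q^n$, and let $\{f_1<\dots<f_a\}$ be the support of the $s$th word of $\mathbb Z_q^n$. Assume that*

*(a) $t\le\lceil n/q\rceil$, or*

*(b) $(q-1)\max\{a,\,t+1-a\}\le n-t$.*

*Then $|I_t(S)|\le|I_t(L_s)|$ for every set $S$ of $s$ words. Consequently,*
$$N_t^q(s,1)=V_q(n,t-a)+(q-1)^{t-a+1}\sum_{i=1}^a\binom{n-f_i}{t-a+i-f_i}.$$

*Proof.* Condition (a) is equivalent to $k(t-1)\le n-t$. Take $R=n$ in case (a), and $R=\max\{a,t+1-a\}$ in case (b). In both cases, (7) holds and $s\le V_q(n,R)$.

Lemma 3 and Theorem 7 give a $t$-bounded pair of initial segments $(\mathcal L,\mathcal M)$ with $\nu(\mathcal L)\ge s$ and $\nu(\mathcal M)\ge\min\{|I_t(S)|,V_q(n,R)\}$. Every word of $L_s$ has its support in $\mathcal L$. Hence every word with support in $\mathcal M$ lies in $I_t(L_s)$, and
$$|I_t(L_s)|\ge\min\{|I_t(S)|,V_q(n,R)\}.$$
In case (a), we have $V_q(n,R)=q^n\ge|I_t(S)|$. In case (b), Lemma 2 gives $|I_t(L_s)|<V_q(n,R)$. Either way, $|I_t(L_s)|\ge|I_t(S)|$, and the formula is (1). ∎

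Case (a) places no restriction on $s$. Case (b) covers intermediate values of $s$ for radii up to about $2n/(q+1)$. For $s=2$, the formula reduces to Levenshtein's value $qV_q(n-1,t-1)$.

Since the optimal intersections are nested, we may also let the radii vary, as in [1].

**Corollary 9.** *Let $T=(t_1,\dots,t_s)$, where $1\le t_1\le\dots\le t_s\le\lceil n/q\rceil$ and $s\le q^n$. Over all choices of distinct centers,*
$$\max_S|I_T(S)|=\min_{1\le m\le s}N_{t_m}^q(m,1).$$
*The maximum is attained when $\mathbf c^m$ is the $m$th word for every $m$.*

*Proof.* As the radii are nondecreasing, we have
$$I_T(S)=\bigcap_{m=1}^sI_{t_m}(\{\mathbf c^1,\dots,\mathbf c^m\}).$$
This gives the upper bound. For the stated centers, the sets on the right are initial segments by Lemma 2, so their intersection is the smallest of them. Their sizes are $N_{t_m}^q(m,1)$ by Theorem 8. ∎

**Remark 10.** Suppose that any word of $\mathbb Z_q^n$ may be transmitted and that $t\le\lceil n/q\rceil$. A set $Y$ of distinct outputs leaves the list $I_t(Y)$. Theorem 8 therefore gives the exact worst-case list size $N_t^q(N,1)$ for every possible number $N$ of outputs. For any other code, this value is an upper bound.

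**Example 11.** Let $q=4$, $n=9$ and $t=3$. The table gives all the nonzero values of $N_3^4(s,1)$.

| $s$ | 1 | 2–4 | 5–7 | 8–10 | 11–28 | 29–37 | 38–46 | 47–100 |
|---|---|---|---|---|---|---|---|---|
| $N_3^4(s,1)$ | 2620 | 1108 | 541 | 379 | 352 | 163 | 109 | 100 |

| $s$ | 101–109 | 110–163 | 164–352 | 353–379 | 380–541 | 542–1108 | 1109–2620 |
|---|---|---|---|---|---|---|---|
| $N_3^4(s,1)$ | 46 | 37 | 28 | 10 | 7 | 4 | 1 |

For instance, 353 distinct outputs always leave at most 10 candidates, whereas 352 outputs may leave 28.

### D. The Range of the Radius

Harper's theorem holds for every radius, but some restriction is necessary when $q\ge3$. Put $\theta=(t-1)/(n-1)$, so that condition (a) of Theorem 8 reads $\theta\le1/q$. For $q\ge3$, let $\theta_q$ be the unique positive solution of
$$\theta+\theta^2+\dots+\theta^{q-1}=\frac1{q-1}.$$

**Theorem 12.** *Let $q\ge3$ and $2\le t<n$. The set $L_{q^2}$ is not optimal if*

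*(i) $t\le q$ and $\theta>1/q$, or*

*(ii) $\theta>\theta_q$.*

*Moreover, $1/q<\theta_q<1/q+(q-1)^{-q}$.*

*Proof.* Let $S$ consist of the $q^2$ words supported in $\{1,2\}$. Then $|I_t(S)|=q^2V_q(n-2,t-2)$. Since
$$V_q(n,t-1)=V_q(n-2,t-1)+2kV_q(n-2,t-2)+k^2V_q(n-2,t-3),$$
we obtain
$$|I_t(S)|-V_q(n,t-1)=k^t\binom{n-2}{t-2}-k^{t-1}\binom{n-2}{t-1}=k^t\binom{n-2}{t-2}\frac{q\theta-1}{k\theta}.$$

If $n\le q$, the $q^2$th word has weight at least two, so $|I_t(L_{q^2})|\le V_q(n,t-1)$. If $n>q$, its support is $\{q+1\}$, and (1) gives
$$|I_t(L_{q^2})|-V_q(n,t-1)=k^t\binom{n-q-1}{t-q-1}.$$
The right-hand side vanishes for $t\le q$, which proves (i). For $t>q$, it equals
$$k^t\binom{n-2}{t-2}\prod_{i=2}^q\frac{t-i}{n-i}\le k^t\binom{n-2}{t-2}\theta^{q-1}.$$
Thus, for every $t$, the set $S$ beats $L_{q^2}$ whenever $q\theta-1>k\theta^q$. Now (ii) follows from the identity
$$q\theta-1-k\theta^q=(1-\theta)\big(k(\theta+\dots+\theta^{q-1})-1\big).$$
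The same identity gives $\theta_q=1/q+(k/q)\theta_q^q$. Since $0<\theta_q<1/k$, the last claim follows. ∎

Hence condition (a) is exact for $2\le t\le q$. For the DNA alphabet and arbitrary $t<n$, the order is optimal for all $s$ when $\theta\le0.25$, and it fails for some $s$ when $\theta\ge0.2531$.

## III. Centers with a Larger Minimum Distance

We now explain why a formula like that of Theorem 8 is out of reach for general $d$. A hypergraph is *linear* if any two distinct vertices lie in at most one common edge. Let $\mu(k,\ell,r)$ be the largest number of perfect matchings in a linear $k$-uniform hypergraph with $k\ell$ vertices and maximum degree at most $r$.

As in [1] and [4], the proof of the next theorem starts by locating a word close to all the centers.

**Theorem 13.** *Fix $q\ge3$, $e\ge0$ and $\ell\ge2$ with $(q,\ell)\ne(3,2)$, and let $k=q-1$. For all sufficiently large $n$,*
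$$N_{e+\ell}^q(k\ell+1,\,2e+1)=V_q(n,\ell-1)+k^\ell\,\mu(k,\ell,e+1).$$

*Proof.* Put $t=e+\ell$ and $s=k\ell+1$.

For the lower bound, take a hypergraph attaining $\mu(k,\ell,e+1)$. Assign a coordinate to each edge and a word to each vertex. In the coordinate of an edge, give its $k$ vertices the $k$ different nonzero symbols, and give all other words the symbol zero. Raise the weight of each word to $e+1$ by using coordinates that no other word uses. Finally, add one word of weight $e$ on unused coordinates.

By linearity, these $s$ words have minimum distance at least $2e+1$. The intersection of their balls contains $B_{\ell-1}(\mathbf 0)$. It also contains the $k^\ell$ words supported on the coordinates of any perfect matching, because such a support meets the support of every center of weight $e+1$. This proves the lower bound.

For the upper bound, let $S$ be optimal, so that $|I_t(S)|\ge V_q(n,\ell-1)$. Choose $\mathbf z\in I_t(S)$. All the centers agree with $\mathbf z$ outside a set $D$ of at most $st$ coordinates. Suppose that $\mathbf y\in I_t(S)$ differs from $\mathbf z$ in $j$ coordinates outside $D$. Changing these symbols to those of $\mathbf z$ gives a word within distance $t-j$ of every center. If no word were within distance $e+1$ of every center, we would always have $j\le\ell-2$. This would give $|I_t(S)|\le q^{st}V_q(n,\ell-2)$, which is impossible for large $n$. After a translation, we may thus assume that $S\subseteq B_{e+1}(\mathbf 0)$.

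Write $d(\mathbf x,\mathbf y)=w(\mathbf x)+w(\mathbf y)-\sigma(\mathbf x,\mathbf y)$. A coordinate contributes $2$ to $\sigma$ if the two symbols are equal and nonzero, $1$ if they are different and both nonzero, and $0$ otherwise. The minimum distance of $S$ has two consequences.

- All the centers have weight $e+1$, except possibly one of weight $e$. We call the former *heavy*.
- Distinct centers satisfy $\sigma\le1$. Hence the nonzero symbols in any one coordinate are distinct. The blocks $E_i=\{\mathbf c\in S\mid c_i\ne0\}$ therefore have size at most $k$, and two centers share at most one block.

Let $\mathbf y\in I_t(S)$ have weight $\ell-1+j$, where $j\ge1$. Then $\sigma(\mathbf y,\mathbf c)\ge j$ for every heavy center, and $\sigma(\mathbf y,\mathbf c)\ge j-1$ for the possible exceptional one. Each coordinate of $\operatorname{supp}(\mathbf y)$ contributes at most $k+1$ to $\sum_{\mathbf c\in S}\sigma(\mathbf y,\mathbf c)$. Thus
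$$(k+1)(\ell-1+j)\ge j(k\ell+1)-1,$$
that is, $(k+1)(\ell-1)+1\ge jk(\ell-1)$. If $j\ge2$, this gives $(k-1)(\ell-1)\le1$, which is the excluded case. Hence $j=1$.

It follows that the $\ell$ blocks indexed by $\operatorname{supp}(\mathbf y)$ cover all the heavy centers, of which there are at least $k\ell$. So if such a word $\mathbf y$ exists, there are exactly $k\ell$ heavy centers, and these blocks partition them into sets of size $k$.

The blocks consisting of $k$ heavy centers form a linear $k$-uniform hypergraph of maximum degree at most $e+1$. Since $k\ge2$, different coordinates give different edges. Therefore at most $\mu(k,\ell,e+1)$ supports are possible for $\mathbf y$, and each supports $k^\ell$ words. This proves the upper bound. ∎

Let $M(k)$ be the maximum number of mutually orthogonal Latin squares of order $k$. A *net* of order $k$ is a collection of partitions of $k^2$ points into blocks of size $k$ such that blocks from different partitions meet in exactly one point. We use two classical facts (see [16]). The largest number of partitions in a net of order $k$ is $M(k)+2$. Moreover, $M(k)\le k-1$, with equality if and only if a projective plane of order $k$ exists.

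**Corollary 14.** *For fixed $q\ge4$ and all sufficiently large $n$,*
$$N_{2q-2}^q\big((q-1)^2+1,\,2q-1\big)=V_q(n,q-2)+(q-1)^{q-1}\big(M(q-1)+2\big).$$
*In particular, this value equals $V_q(n,q-2)+q(q-1)^{q-1}$ if and only if a projective plane of order $q-1$ exists.*

*Proof.* Apply Theorem 13 with $e=\ell=k$. We must show that $\mu(k,k,k+1)=M(k)+2$.

The blocks of a largest net form a linear hypergraph of degree $M(k)+2\le k+1$, in which each partition is a perfect matching. This gives the lower bound.

Conversely, consider two distinct perfect matchings of a linear $k$-uniform hypergraph on $k^2$ vertices. Take an edge that belongs only to the second. By linearity, it meets each of the $k$ edges of the first in exactly one vertex. The two matchings therefore have no common edge, and the same argument applies to every edge of the second. Hence the perfect matchings form a net. ∎

For example, at large lengths we have $N_6^4(10,7)=V_4(n,2)+108$, attained by centers built from the affine plane of order 3. On the other hand, evaluating $N_{20}^{11}(101,21)$ for large $n$ is equivalent to finding $M(10)$, which to our knowledge is unknown.

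## IV. Conclusion

For distinct centers and radii at most $\lceil n/q\rceil$, we determined the largest intersection of any number of $q$-ary Hamming balls, with equal or varying radii. One order gives optimal centers in all these cases. It yields the exact worst-case list size for uncoded sequence reconstruction from any number of outputs. For odd minimum distances and large $n$, we showed that the same extremal problem contains the problem of maximizing the number of mutually orthogonal Latin squares.

Several questions remain open. We have not classified all the optimal sets of centers. For $t>q\ge3$, Theorems 8 and 12 leave the narrow window $1/q<\theta\le\theta_q$ undecided. Beyond this window, other configurations are needed for some $s$, and it would be interesting to describe them. Finally, the obstruction of Section III does not apply to $d=2$, where an exact formula for all $s$ may still exist.
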